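# A Sharp Smoothing Window for Spectral Factorizations of Random Walk Node Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skip-bigram counts behind a random walk node embedding converge to a function of the transition matrix of the walk. Two design choices shape this limit: a constant $\tau/n$ added to every entry of the adjacency matrix, and weights attached to walk distances. We determine when a low-dimensional spectral factorization of the limit reveals the communities of a two-block Stochastic Block Model with fixed mean degree $c>1$ and contrast $\theta$. The leading eigenvectors are correlated with the communities if
$$\theta^{-2}-1<\tau<c^2\theta^2-1,$$
and asymptotically uncorrelated if either inequality is strictly reversed. Hence $\tau=c-1$ is the only $\theta$-independent smoothing level that reaches the detectability threshold, and the customary choice $\tau=c$ misses it. Outside the window the informative eigenvector does not survive deeper in the spectrum. For $c\ge50$, every eigenspace of sublinear dimension is asymptotically orthogonal to the labels, so no walk-distance weights can compensate. In contrast, minimizers of the logistic embedding objective are almost perfectly correlated with the labels at large constant degree, even below the window.

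## 1 Introduction

A node embedding is useful for community detection when the communities can be read from a few of its coordinates. **Random walk embeddings** [1], [2] are fitted to the frequencies with which pairs of nodes occur close together on a walk. Lin, Sussman and Ishwar [3] computed the ergodic limits of these frequencies. Their framework has two adjustable ingredients.

**Smoothing** adds $\varepsilon=\tau/n$ to every entry of the adjacency matrix. The experiments in [3] fix $\tau=1/10$ and leave the best value undetermined. The same parameter governs regularized spectral clustering, where it is usually set to the mean degree.

**Walk-distance weights** let the ergodic limit be any absolutely convergent power series in the transition matrix. Suitable weights can move any eigenvector with a nonzero eigenvalue to the top of the spectrum.

On sparse graphs the leading eigenvectors can localize on small subgraphs, and either ingredient appears to offer a remedy. Smoothing may push the localized eigenvectors down, while weights may reach past them to an informative one. This paper determines when the first remedy works and shows that the second cannot replace it.

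**Contributions:** We find the exact range of smoothing levels for which the leading eigenvectors are informative, at every mean degree $c>1$ (Theorem 1). Outside this range we control all eigenvectors, including those in the bulk (Theorem 2). We also show that the logistic objective of [3] succeeds in a regime where all these factorizations fail (Theorem 3).

**Paper organization:** Section 2 gives background. Section 3 states the results and explains their proofs. Section 4 lists what remains open. Full proofs are in Appendix A.

**Notation:** $A$ is the adjacency matrix, $d_i$ is the degree of node $i$, and $D=\mathrm{diag}(d_i)$. We write $D_\tau=D+\tau I$, $r=\sqrt{1+\tau}$ and $\sigma(t)=\ln(1+e^{-t})$. An event holds w.h.p. if its probability tends to one as $n\to\infty$. Constants $C$ may depend on the fixed parameters and may change between lines.

## 2 Background and related work

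### 2.1 Ergodic limits and their factorizations

Fix $\tau>0$. The transition matrix of the smoothed graph and the degree-regularized matrix of [4] are
$$W=D_\tau^{-1}\Big(A+\frac\tau n\mathbf 1\mathbf 1^\top\Big),\qquad M=D_\tau^{-1}A .$$
Both are self-adjoint contractions of $L^2(\pi)$, where $\pi_i\propto d_i+\tau$ is the stationary distribution. Their difference $W-M$ is positive semidefinite of rank one.

For absolutely summable weights $\alpha_v$, put $a(x)=\sum_{v\ge1}\alpha_vx^v$ and $\Pi=\mathrm{diag}(\pi)$. With negative sampling rate $k$, the limiting counts are $\bar N^+=\Pi\,a(W)$ and $\bar N^-=k\,a(1)\pi\pi^\top$ [3].

**Definition 1 (ErgoVEC [3]).** An ErgoVEC embedding is a minimizer over $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^d$ of
$$\sum_{i,j}\big[\bar N^+_{ij}\,\sigma(\mathbf u_i^\top\mathbf u_j)+\bar N^-_{ij}\,\sigma(-\mathbf u_i^\top\mathbf u_j)\big].$$

A *spectral factorization* instead uses eigenvectors of $a(W)$ as coordinates. It arises by linearizing the matrix factorization view of skip-gram [5]. Kojaku et al. [6] used this linearization to argue that node2vec reaches the detectability threshold at large degree. They left open why node2vec tolerates sparsity better than spectral methods. Davison, Morgan and Ward [7] proved consistency of norm-bounded skip-gram minimizers when degrees grow.

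### 2.2 Stochastic Block Model

Let $n$ be even and fix balanced labels $y\in\{\pm1\}^n$. Edges appear independently with probabilities $c(1+\theta y_iy_j)/n$, where $c>1$ and $\theta\in(0,1)$ are constants. The labels can be estimated better than by chance exactly when $c\theta^2>1$ [8], [9].

### 2.3 Smoothing on sparse graphs

Regularization was developed in [4], [10], [11]. Le, Levina and Vershynin [12] proved that it works at bounded degree when $\tau$ is the mean degree and $c\theta^2$ exceeds a large constant. Zhang and Rohe [13] explained the failure of the unregularized leading eigenvectors through dangling trees.

The closest work concerns the Bethe Hessian $H(r)=D_\tau-rA$ [14]. Dall'Amico, Couillet and Tremblay [15] argued non-rigorously that $H(r)$ has informative null vectors near $r=1/\theta$ and $r=c\theta$. On this basis they recommended $\tau=\theta^{-2}-1$, and they also singled out $\tau=c-1$. The endpoints of our window agree with their predictions. The corresponding non-backtracking eigenvalue at $1/\theta$ was established for degrees $\omega(\ln n)$ in [16].

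At bounded degree, weak recovery from $H(\sqrt c)$ was proved by Stephan and Zhu [17] for large $c$, and by Dong and McKenzie [18] for all $c>1$. The case $\tau=c-1$ of Theorem 1 is a close relative of the latter result. We treat every $\tau>0$, prove a converse, and analyze the inside of the bulk.

Our bulk analysis uses the Fourier decay theorem of Li [19], which extends work of Bourgain and Dyatlov. Fourier decay also appears in a recent study of absolutely continuous spectrum on Galton–Watson trees [20], and spectral atoms of random trees were studied by Salez [21]. Those works concern the spectral measure of a single vertex. We study that of the label vector, which is not square summable on the tree.

## 3 Analytical framework and results

**Definition 2 (Label correlation).** For a subspace $V\subset\mathbb R^n$, let $\rho(V)=\|\mathrm{Proj}_V\,y\|^2_{L^2(\pi)}$. For a vector $v$, let $\rho(v)=\rho(\mathrm{span}\,v)$.

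If $V$ is spanned by the coordinates of an embedding, then $\rho(V)\in[0,1]$ is the fraction of $\|y\|^2$ explained by the best linear function of those coordinates. The results depend on the quantity
$$\chi=\theta\min\{r,\ c/r\}.$$
Note that $\chi>1$ exactly when $\theta^{-2}-1<\tau<c^2\theta^2-1$. Theorems 1 and 2 hold for both $W$ and $M$.

### 3.1 The smoothing window

**Theorem 1 (Leading eigenvectors).** *Fix $c>1$, $\theta\in(0,1)$ and $\tau>0$.*

1. *Suppose $\chi>1$. There are constants $\lambda_1>1/r$, $\rho_1>0$ and $C$ such that the span $V_n$ of the eigenvectors with eigenvalue above $\lambda_1$ satisfies*
$$\rho(V_n)\ge\rho_1\ \text{ w.h.p.},\qquad \mathbb E\dim V_n\le C .$$
*If also $\tau\ge c-1$, then w.h.p. $\dim V_n\le2$ for $M$ and $\dim V_n\le3$ for $W$.*
2. *Suppose $\chi<1$. For every $d_n=o(n)$, the span of the $d_n$ leading eigenvectors has $\rho\to0$ in probability.*

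The proof is in Appendices A.2–A.4 and rests on two ideas. The bulk spectrum ends at $1/r$. At this point the walk expansion of the resolvent becomes a random walk on the limiting tree with bias $1+\tau$ toward the root. That walk is transient for $1+\tau<c$ and recurrent for $1+\tau>c$ [22], and the two cases produce the two terms in $\chi$. An interpolation between graph sizes then shows that the expected number of eigenvalues away from the bulk is bounded.

**Corollary 1 (Choices of smoothing).** *Apart from cases of equality, the leading eigenvectors are informative exactly when*

- *$c\theta^2>1$, for $\tau=c-1$;*
- *$c\theta^2>1+1/c$, for $\tau=c$;*
- *$\theta>\max\{1/\sqrt{1.1},\ \sqrt{1.1}/c\}$, for $\tau=1/10$.*

*Every $\tau\neq c-1$ fails for an interval of $\theta$ above the detectability threshold.*

The last assertion holds because $\min\{r,c/r\}<\sqrt c$ unless $r^2=c$.

### 3.2 Walk-distance weights cannot replace smoothing

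**Theorem 2 (All eigenvectors).** *Suppose $\chi<1$.*

1. *For every $c>1$, the maximum of $\rho(v)$ over all eigenvectors $v$ is at most $\max\{1,\ln c\}/c+o_P(1)$.*
2. *Let $c\ge50$. Fix an integer $d$ and sequences $d_n=o(n)$ and $\eta_n\to0$. Then $\sup_V\rho(V)\to0$ in probability, where $V$ ranges over all sums of eigenspaces with $\dim V\le d_n$ whose eigenvalues can be covered by $d$ intervals of length $\eta_n$.*

Some restriction on dimension is necessary in part 2. Two leaves with a common neighbor and opposite labels give a null vector, and there are linearly many such pairs. The kernel therefore has nonvanishing correlation with $y$.

The proof is in Appendices A.5–A.7. An informative eigenvector in the bulk would give a square-integrable eigenfunction on the limiting tree. If its signal propagated through the tree, Fourier decay would make near-resonances so frequent that its second moment would diverge. The eigenfunction must therefore live on a sparse set of exact resonances. A counting argument breaks this set into finite pieces, which forces an eigenvalue of linear multiplicity.

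**Corollary 2 (Arbitrary weights).** *Let $\chi<1$ and $c\ge50$, and fix $d$. Uniformly over all walk-distance weights, every sum of eigenspaces of $a(W)$ of dimension at most $d$ has $\rho\to0$ in probability. The weights may be signed and may depend on the graph and the labels.*

This holds because every eigenspace of $a(W)$ is a sum of eigenspaces of $W$.

### 3.3 The logistic objective below the window

**Theorem 3 (ErgoVEC at bounded degree).** *Fix $\theta$, $\tau$, $k\ge1$, $d\ge1$, and nonnegative weights with $a(1)=1$. For every $\delta>0$ there is $c_1$ with the following property. For each fixed $c\ge c_1$, w.h.p. the coordinates of every ErgoVEC embedding span a space with $\rho\ge1-\delta$.*

The proof is in Appendix A.8. To compare the two approaches, take $\tau=1/10$, any $\theta\le0.95$, and a large constant $c$. One-dimensional ErgoVEC then has correlation close to one. Every fixed-dimensional spectral factorization of the same counts has correlation tending to zero.

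## 4 Concluding remarks

The success of a spectral factorization is decided by the single quantity $\chi$. Several cases remain open. We do not treat $\chi=1$. For $c<50$ we bound the correlation of bulk eigenvectors but do not show that it vanishes. For $\tau<c-1$ we place an informative eigenvector among $O_P(1)$ leading ones without showing that it is the second.

The negative results concern linear correlation and do not rule out nonlinear decoding of eigenvectors. They also rely on rare subgraphs, so for large $c$ they may become visible only on very large networks. Theorem 3 concerns global minimizers and gives no algorithm for finding them.

## Appendix A

### A.1 The limiting tree

Let $(T,o)$ be a Galton–Watson tree with Poisson($c$) offspring. The root has a uniform label, and each child copies its parent's label with probability $(1+\theta)/2$. Call this law $\mathbb P$, and put $dQ=\frac{d_o+\tau}{c+\tau}\,d\mathbb P$. If $|v|$ is the depth of $v$, then $\mathbb E[y_oy_v\mid T]=\theta^{|v|}$.

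We use two standard facts.

- *Local convergence* [23]. If $F$ is a bounded function of a labeled ball of fixed radius, its uniform and $\pi$-weighted averages over the graph converge in probability to $\mathbb EF$ and $\mathbb E_QF$.
- *Unimodularity* [24]. The mass transport principle holds for $\mathbb P$. In particular, a property that holds almost surely at the root holds almost surely at every vertex.

By unimodularity,
$$(\mathcal MF)(T,o)=\frac1{d_o+\tau}\sum_{x\sim o}F(T,x)$$
is a self-adjoint contraction of $L^2(Q)$. Let $m$ be the spectral measure of $Y=y_o$ for $\mathcal M$. Let $m_n$ be that of $y$ for $M$ or $W$, so that $m_n(\{\lambda\})$ is the correlation of the $\lambda$-eigenspace. Then
$$m_n\to m\quad\text{weakly, in probability.}\tag{1}$$
For $M$, the moments converge by local convergence. For $W$, note that $n^{-1}\mathbf 1^\top M^iy\to0$ by label symmetry. Hence $\|(W-M)M^iy\|\to0$, and telescoping gives $\|W^jy-M^jy\|\to0$.

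A *branch* is a labeled tree with law $\mathbb P$ and one extra half-edge at its root, counted in the root's degree. The branches rooted at the children of its root are its *sub-branches*. The *flip* negates all labels. The number of sub-branches in a flip-invariant set $\mathcal E$ is Poisson with mean $c\,\mathbb P(\mathcal E)$, independently for disjoint sets.

### A.2 The label measure outside the bulk

Give a walk $x_0,\dots,x_j$ the weight $\prod_{i<j}[\lambda(d_{x_i}+\tau)]^{-1}$. The moments of $m$ are nonnegative, and for $\lambda>0$,
$$\Psi(\lambda):=\sum_{j\ge0}\lambda^{-j}\!\int x^j\,dm=\mathbb E_Q\sum_{\text{walks from }o}\text{weight}\cdot\theta^{|\text{endpoint}|}.$$

The *biased walk* moves from $x$ to each child with probability $1/(d_x+\tau)$, and to the parent with probability $r^2/(d_x+\tau)$. These probabilities sum to one except at $o$, where the walk is killed with probability $\tau/(d_o+\tau)$. Counting up-steps and down-steps shows that at $\lambda=1/r$,
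$$\text{weight}=r^{|x_j|-|x_0|}\times\text{probability under the biased walk}.\tag{2}$$
Rooting the tree at $v$ and counting returns before killing gives
$$\sum_jr^jM^j(v,v)\le(d_v+\tau)/\tau.\tag{3}$$
By (3) and local convergence, the limiting eigenvalue distribution of $M$ is supported in $[-1/r,1/r]$.

**Lemma 1.** *If $\chi>1$, then $m((1/r,1])>0$. If $\chi<1$, then $m(\{|x|\ge1/r\})=0$.*

*Proof.* **Step 1: escape probabilities.** Let $p_l$ be the probability, averaged over the branch, that the biased walk started at its root reaches depth $l$ before using the half-edge. Give edges entering depth $j$ the resistance $r^{2j}$, the half-edge having $j=0$. Then $p_l$ is the expected effective conductance from the outer end of the half-edge to depth $l$.

Let $Z_l$ be the number of vertices at depth $l$. Send one unit of flow to each of them, and call the energy of this flow $\mathsf E$. Thomson's principle bounds the conductance below by $Z_l^2/\mathsf E$. Since $\mathbb EZ_j^2\le c^{2j+1}/(c-1)$, the Cauchy–Schwarz inequality gives
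$$p_l\ge\frac{(\mathbb EZ_l)^2}{\mathbb E\,\mathsf E}\ge\frac{1-1/c}{\sum_{j=0}^l(r^2/c)^j}.\tag{4}$$

**Step 2: $\chi>1$.** Let $q_l(\lambda)$ be the expected total weight of walks that start at the root of a branch, avoid the half-edge, and stop on first reaching depth $l$. By (2) and (4),
$$\theta^lq_l(1/r)=(\theta r)^lp_l\ge(1-1/c)\,\chi^l/(l+1).$$
Fix $l$ such that this exceeds one. By monotone convergence, $\theta^lq_l(\lambda)>1$ for some $\lambda>1/r$.

The weights of these walks do not depend on the branches rooted at depth $l$. Concatenating $j$ such walks after one step from $o$ gives
$$\Psi(\lambda)\ge C^{-1}\sum_j\big(\theta^lq_l(\lambda)\big)^j=\infty .$$
So $m$ has mass outside $[-1/r,1/r]$. If all that mass were on the negative side, high odd moments of $m$ would be negative, which is impossible.

**Step 3: $\chi<1$.** Let $\mathsf h(v)$ be the probability that the biased walk from $o$ hits $v$. It does not depend on the subtree below $v$. Split each walk at its first visit to its endpoint, and use (2) and (3):
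$$\Psi(1/r)\le C+C\sum_{l\ge1}(\theta r)^l\,\mathbb E_Q\sum_{|v|=l}\mathsf h(v).$$

Let $x\wedge v$ be the last common ancestor of $x$ and $v$. The function $x\mapsto r^{2|x\wedge v|}$ is harmonic off $v$, so $\mathsf h(v)\le r^{-2|v|}$. The inner expectation is therefore at most $C(c/r^2)^l$.

If $r^2<c$, let $e(v)$ be the probability that the walk from $v$ never visits the parent of $v$. It depends only on the subtree below $v$, and its mean is at least $\inf_lp_l>0$ by (4). The events "hit $v$ and never leave its subtree" are disjoint for $|v|=l$, so $\sum_{|v|=l}\mathsf h(v)e(v)\le1$. In this case the inner expectation is at most $C$.

In both cases $\Psi(1/r)\le C\sum_l\chi^l<\infty$. Hence $\int(rx)^{2j}dm\to0$, which proves the claim. ∎

### A.3 Counting eigenvalues outside the bulk

The next proof adapts the interpolation of [25] and the master inequality strategy of [26].

**Lemma 2.** *For $\lambda>1/r$, the expected number of eigenvalues of $M$ outside $[-\lambda,\lambda]$ is bounded in $n$.*

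*Proof.* Let $|z|\le4$ and $\eta=\operatorname{Im}z>0$. Write $K_\eta$ for any bound of the form $C\eta^{-C}$. The matrix $\Gamma=(zD_\tau-A)^{-1}$ has norm at most $1/(\eta\tau)$. Put $\Phi=\log\det(zD_\tau-A)$, using a continuous branch on the convex set of symmetric matrices with positive definite imaginary part. Then $\partial_z\Phi=\operatorname{tr}(z-M)^{-1}$.

**Step 1: adding an edge.** Adding $uv$ adds $E=\begin{pmatrix}z&-1\\-1&z\end{pmatrix}$ to the $\{u,v\}$ block of $zD_\tau-A$. If $\Gamma_0$ is the corresponding block of $\Gamma$, then $\Phi$ increases by
$$\int_0^1\operatorname{tr}\big[E\Gamma_0(I+tE\Gamma_0)^{-1}\big]\,dt .$$
The Schur complement $\Gamma_0^{-1}$ has imaginary part at least $\eta\tau I$. Hence
$$(I+tE\Gamma_0)^{-1}=I-tE(\Gamma_0^{-1}+tE)^{-1}$$
has norm at most $C/\eta$. A bound of this form persists within distance $\eta/C$ of any such $\Gamma_0$.

After a smooth cutoff, the increment equals $\varphi(\Gamma_{uu},\Gamma_{vv},\Gamma_{uv})$ for a function $\varphi$ on $\mathbb C^3=\mathbb R^6$. Its support radius and its derivatives of any fixed order are bounded by $K_\eta$. In particular $\int(1+|w|^2)|\hat\varphi(w)|\,dw\le K_\eta$.

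**Step 2: interpolation.** Split $2n$ nodes into two balanced halves, marked by $\xi_u=\pm1$. For $t\in[0,1]$, use the edge probabilities
$$\frac c{2n}(1+\theta y_uy_v)(1+t\xi_u\xi_v).$$
At $t=0$ this is the model on $2n$ nodes. At $t=1$ it is two independent copies of the model on $n$ nodes.

Differentiate $\mathbb E\Phi$ in $t$. The pairs already present and the diagonal pairs number $O(n)$ in expectation, so
$$\Big|\frac d{dt}\mathbb E\Phi\Big|\le K_\eta+\frac Cn\sum_{\zeta\in\{\xi,\,\xi y\}}\Big|\mathbb E\sum_{u,v}\zeta_u\zeta_v\,\varphi(\Gamma_{uu},\Gamma_{vv},\Gamma_{uv})\Big| .$$
By Fourier inversion it suffices to treat
$$e^{iw_1\cdot\Gamma_{uu}}\,e^{iw_2\cdot\Gamma_{vv}}\big(1+iw_3\cdot\Gamma_{uv}+O(|w_3|^2|\Gamma_{uv}|^2)\big).$$
By the norm bound on $\Gamma$, the last two terms contribute at most $nK_\eta(1+|w|^2)$ to the sum over $u,v$.

The first term contributes $\mathbb E[U_{w_1}U_{w_2}]$, where $U_w=\sum_u\zeta_ue^{iw\cdot\Gamma_{uu}}$. Exchanging the halves shows that $\mathbb EU_w=0$. One edge changes $\Gamma$ by a matrix of rank at most two, so it changes $U_w$ by at most $4|w|/(\eta\tau)$. The Efron–Stein inequality then gives $\mathbb E|U_w|^2\le nK_\eta|w|^2$. Altogether, $|\frac d{dt}\mathbb E\Phi|\le K_\eta$.

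**Step 3: conclusion.** Let $s_n(z)=n^{-1}\mathbb E\operatorname{tr}(z-M)^{-1}$. Step 2 and Cauchy's estimate give $|s_{2n}-s_n|\le K_\eta/n$ for $|z|\le3$. Summing over successive doublings gives $|s_n-s_\infty|\le K_\eta/n$, where $s_\infty$ is the Stieltjes transform of a measure on $[-1/r,1/r]$.

The Helffer–Sjöstrand formula now yields $|\mathbb E\operatorname{tr}\psi(M)|\le C_\psi$ for every smooth $\psi$ supported in $[-2,2]\setminus[-1/r,1/r]$. Choose $\psi\ge0$ equal to one on $\{\lambda\le|x|\le1\}$. ∎

### A.4 Proof of Theorem 1

**Part 1.** By Lemma 1 there is $\lambda_1>1/r$ with $m((\lambda_1,1])>0$. Then (1) gives the correlation bound and Lemma 2 gives the dimension bound. By interlacing, $W$ has at most one more eigenvalue above $\lambda_1$ than $M$.

Now let $r^2\ge c$. For $r'$ slightly larger than $r$, we have $\lambda_1D_\tau-A\succeq H(r')/r'$, where $H(t)=(t^2-1)I+D-tA$. The matrix $H(t)$ is positive definite for large $t$. So the number of negative eigenvalues of $H(r')$ is at most the number of zeros of $\det H$ in $(r',\infty)$, counted with multiplicity.

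By the Ihara–Bass formula, these zeros are eigenvalues of the non-backtracking matrix. W.h.p. all but two eigenvalues of that matrix have modulus at most $\sqrt c+o(1)$ [23]. Hence $M$ has at most two eigenvalues above $\lambda_1$.

**Part 2.** For each $j$, w.h.p. linearly many components are stars with $j$ leaves. Each gives $M$ the eigenvalue $r^{-1}\sqrt{j/(j+\tau)}$. Since $W\succeq M$, the leading $o(n)$ eigenvalues of either matrix exceed $1/r-\delta$ w.h.p., for every $\delta>0$. By (1), their eigenvectors have correlation at most $m([1/r-\delta,1])+o_P(1)$. Let $\delta\to0$ and apply Lemma 1. ∎

### A.5 Eigenfunctions inside the bulk

Fix $|\lambda|<1/r$, and let $f$ be the projection of $Y$ onto $\ker(\mathcal M-\lambda)$. It is real and odd under the flip, and $\|f\|^2=\langle f,Y\rangle=m(\{\lambda\})$. Write $f(x)=f(T,x)$. Almost surely,
$$\lambda(d_x+\tau)f(x)=\sum_{x'\sim x}f(x')\quad\text{for all }x.\tag{5}$$

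Join two branches $B,B'$ along their half-edges, and call their roots $x$ and $o$. Under the density $1+\theta y_xy_o$ relative to $\mathbb P\otimes\mathbb P$, the resulting tree rooted at $o$ has law $(d_o/c)\mathbb P$. Since $\theta<1$, both $f(o)$ and $f(x)$ are square integrable under $\mathbb P\otimes\mathbb P$. Likewise, a statement holds for almost every pair $(B,B')$ exactly when it holds almost surely at every directed edge of $T$.

Let $M_B$ be the restriction of $M$ to $B$, and put $g_z(B)=(z-M_B)^{-1}(x,x)/(d_x+\tau)$. This function is analytic for $\operatorname{Im}z>0$, is bounded by $1/\operatorname{Im}z$, and does not depend on labels. The Schur complement formula over the sub-branches $B_j$ reads
$$1/g_z(B)=zr^2+\sum_j\big(z-g_z(B_j)\big).\tag{6}$$

Let $R_z=(z-\mathcal M)^{-1}Y$. For $|z|>1$, solving the resolvent equation on $B$ by a Neumann series shows that
$$R_z(x)-g_z(B)R_z(o)\ \text{ is a function of $B$ alone.}\tag{7}$$
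This expression is an $L^2$-valued analytic function of $z$, and functions of $B$ form a closed subspace. So (7) holds whenever $\operatorname{Im}z>0$.

By the spectral theorem, $i\eta R_{\lambda+i\eta}\to f$ in $L^2$. Fix a sequence $\eta\downarrow0$ along which the convergence is almost sure. Let $\mathcal R$ be the set of branches for which $g_{\lambda+i\eta}$ has a finite real limit $g$ along this sequence. Put $q=\mathbb P(\mathcal R)$ and $s=\lambda-g$. By (7), there is a real, odd function $h$ with
$$f(x)=g(B)f(o)+h(B)\qquad(B\in\mathcal R).\tag{8}$$

**Lemma 3.** *Let $\mathcal E$ be a flip-invariant set of branches. If $f(o)$ is a function of $B$ alone on $\{B\in\mathcal E\}$, then $f(o)=0$ there. In particular, $f(o)=0$ whenever $B\notin\mathcal R$.*

*Proof.* Write $f(o)=\kappa(B)$. At a vertex of degree two, the two adjacent branches have a joint law equivalent to $\mathbb P\otimes\mathbb P$. So $\kappa(B_1)=\kappa(B_2)$ for almost every pair in $\mathcal E^2$. Thus $\kappa$ is constant on $\mathcal E$. It is also odd, so it vanishes.

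For the last claim, subtract the relations (7) for two independent choices of $B'$. If the two values of $f(o)$ differ, then $g_{\lambda+i\eta}(B)$ converges to a ratio of real numbers, so $B\in\mathcal R$. Hence the first claim applies to the complement of $\mathcal R$. ∎

Let $\nu$ be the law of $s$ on $\mathcal R$, a measure of mass $q$. For a finite measure $\omega$, write $\exp_*\omega=\sum_N\omega^{*N}/N!$. Then
$$\mathsf S=e^{-c}\exp_*(c\nu)$$
is the law of $\sum_js(B_j)$ on the event that all sub-branches lie in $\mathcal R$. Its mass is $e^{-c(1-q)}$. Call a measure *thick* at a point if it dominates a positive multiple of Lebesgue measure near that point.

We need the following case of [19, Theorem 1.5].

**Fourier decay.** *Consider a compactly supported probability measure on $SL_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\omega$ be its stationary measure on $\mathbb R\cup\{\infty\}$. For each $b\in C_c^\infty(\mathbb R)$ there is $\epsilon>0$ with $\int e^{i\xi t}b(t)\,\omega(dt)=O(|\xi|^{-\epsilon})$.*

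**Lemma 4.** *If $\lambda\ne0$ and $c\,\mathsf S(\mathbb R)>1$, then $\mathsf S$ is thick at every real point.*

*Proof.* Take $\lambda>0$; the other case is its mirror image. Let
$$J(t)=\lambda-\frac1{\lambda r^2+t},$$
a Möbius map of determinant one. A single leaf gives $\nu$ an atom at $\ell=J(0)$, and $\ell<0$ because $\lambda r<1$.

Extend $\nu$ to $\bar\nu$ by placing at $\infty$ the mass of the branches with $|g_{\lambda+i\eta}|\to\infty$. Apply (6) when all sub-branches lie in $\mathcal R$, and also when exactly one has an infinite limit and the rest lie in $\mathcal R$. This gives
$$\bar\nu\ge J_*\bar{\mathsf S},\qquad\bar{\mathsf S}:=\mathsf S+c\,\bar\nu(\{\infty\})\,\mathsf S(\mathbb R)\,\delta_\infty.\tag{9}$$

**Step 1: a stationary measure below $\bar\nu$.** Choose $\epsilon\in(0,q)$ and $L>|\ell|$ such that
$$e^{-c\epsilon}\mathsf S(\mathbb R)-\mathsf S(\{|t|>L\})\ge1/c.$$
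Let $\mathcal C$ be the set of measures $0\le\omega\le\bar\nu$ of mass $\epsilon$. For $\omega\in\mathcal C$ with restriction $\omega'$ to $\mathbb R$, define
$$\Theta_\omega=e^{-c}\int_0^1\exp_*\big(c(\nu-t\omega')\big)\,dt\ \le\ \mathsf S .$$
Then
$$c\,\omega'*\Theta_\omega=\mathsf S-e^{-c}\exp_*\big(c(\nu-\omega')\big)\le\mathsf S.$$
With the convention $\infty+t=\infty$, it follows that $c\,\omega*\Theta_\omega\le\bar{\mathsf S}$.

By the choice of $\epsilon$ and $L$, we have $\Theta_\omega([-L,L])\ge1/c$. So the normalized restriction $\mu_\omega$ of $\Theta_\omega$ to $[-L,L]$ is at most $c\,\Theta_\omega$. By (9), the map $\omega\mapsto J_*(\omega*\mu_\omega)$ sends $\mathcal C$ into itself.

Identify measures with their densities in $L^2(\bar\nu)$. Then $\mathcal C$ is nonempty, convex, weakly compact and metrizable. The map is weakly continuous, because tensor powers of bounded weakly convergent densities converge weakly and the exponential series converges uniformly. The Schauder–Tychonoff theorem gives a fixed point $\omega$.

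**Step 2: thickness on an interval.** The measure $\omega/\epsilon$ is stationary for the maps $t\mapsto J(t+w)$ with $w\sim\mu_\omega$. The measure $\mu_\omega$ has compact support and atoms at $0$ and $\ell$. The generated group therefore contains translation by $\ell$ and its conjugate by $J$. These are unipotent with distinct fixed points $\infty$ and $\lambda$, so the group is Zariski dense.

Since $J(\infty)\neq\infty$, the measure $\omega$ charges $\mathbb R$. Choose $0\le b\le1$ in $C_c^\infty(\mathbb R)$ with $b\omega\ne0$. By Fourier decay, $(b\omega)^{*N}$ has a nonzero continuous density for large $N$. Hence $\nu^{*N}$ is thick on a bounded open interval $I$.

**Step 3: thickness everywhere.** The measure $\mathsf S$ dominates a multiple of every convolution power of $\nu$. It is therefore thick on $I+j\ell$ for all $j\ge0$. For large $j$ this interval lies below $-\lambda r^2$. By (9), $\nu$ is then thick on the interval $I'=J(I+j\ell)\subset(\lambda,\infty)$.

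The finite sums $I'+\dots+I'$ cover a half-line $(t_0,\infty)$. Their translates by nonnegative multiples of $\ell$ cover $\mathbb R$, and $\mathsf S$ is thick on all of them. ∎

**Lemma 5.** *The function $h$ vanishes almost everywhere on $\mathcal R$.*

*Proof.* Call $B\in\mathcal R$ *active* if $h(B)\ne0$. We first identify two ways of being inactive.

Suppose $B\in\mathcal R$ has a sub-branch outside $\mathcal R$. Then $f(x)=0$ by Lemma 3, so $g(B)f(o)+h(B)=0$. If $g(B)=0$, this gives $h(B)=0$. Otherwise $f(o)$ is a function of $B$, and Lemma 3 again gives $h(B)=0$.

Suppose instead that all sub-branches are inactive members of $\mathcal R$. Then (5), (6) and (8) give $f(x)=g(B)f(o)$, so $B$ is inactive.

Thus an active branch has all its sub-branches in $\mathcal R$, and at least one of them is active.

If $\lambda=0$, then $g_{i\eta}$ is purely imaginary because trees are bipartite. Hence $g=0$ on $\mathcal R$. By (6), no member of $\mathcal R$ has all its sub-branches in $\mathcal R$, so none is active.

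Let $\lambda\neq0$, and suppose that active branches have probability $p>0$. Then
$$p\le\mathsf S(\mathbb R)(1-e^{-cp})<c\,\mathsf S(\mathbb R)\,p,$$
so Lemma 4 applies. Take $B$ active, and take $B'$ with all sub-branches in $\mathcal R$. Let $S'$ and $h'$ be the sums of $s$ and $h$ over those sub-branches. Equation (5) at $o$ becomes
$$\big(\lambda\tau+s(B)+S'\big)f(o)=h(B)+h'.$$
Flipping $B$ alone preserves $\mathbb P\otimes\mathbb P$ and $s(B)$, and negates $h(B)$. Averaging over this flip gives
$$\mathbb E_{\mathbb P\otimes\mathbb P}f(o)^2\ge\mathbb E\Big[1_{\{B\text{ active}\}}\,h(B)^2\int_{t\ne-\lambda\tau-s(B)}\frac{\mathsf S(dt)}{(\lambda\tau+s(B)+t)^2}\Big].$$
The integral is infinite by thickness. This contradicts square integrability. ∎

**Lemma 6.** *Let $Z=\{x:f(x)\ne0\}$, and let $b_*$ be the largest mass of an atom of $\mathsf S$. Then $\mathbb P(o\in Z)$ and $Q(o\in Z)$ are at most $b_*$. If $\lambda\ne0$, then $b_*\le1/c$. If $\lambda=0$, then $b_*\le e^{-cb_*}$ and $Z$ spans no edge.*

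*Proof.* By Lemmas 3 and 5, $o\in Z$ forces all branches adjacent to $o$ to lie in $\mathcal R$, with $\sum_js(B_j)=-\lambda\tau$. This event does not involve labels, and it has probability at most $b_*$ under $\mathbb P$. The same bound holds under $(d_o/c)\mathbb P$, by conditioning on the additional branch. The law $Q$ is a mixture of these two laws.

Let $\lambda\ne0$. If $c\,\mathsf S(\mathbb R)\le1$, there is nothing more to prove. Otherwise Lemma 4 shows that the nonatomic part of $\nu$ has mass $p>0$. Let $b$ be the total atomic mass of $\mathsf S$. Its nonatomic mass is then $b(e^{cp}-1)$, which is at most $p$ by (9). Hence $b_*\le p/(e^{cp}-1)\le1/c$.

Let $\lambda=0$. Then $\mathsf S=b_*\delta_0$ with $b_*=e^{-c(1-q)}$. A branch with all sub-branches in $\mathcal R$ lies outside $\mathcal R$, so $b_*\le1-q$. This gives $b_*\le e^{-cb_*}$. Finally, $g=h=0$ in (8), so the neighbors of a vertex of $Z$ lie outside $Z$. ∎

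### A.6 The support has finite clusters

Link two vertices of a set if they are within distance two, and call the resulting components *clusters*. By (5), no vertex outside $Z$ has exactly one neighbor in $Z$. This resembles the stopping sets of coding theory, and we count such sets by a first moment argument.

**Lemma 7.** *If $c\ge50$, then almost surely all clusters of $Z$ are finite.*

*Proof.* Suppose that the root lies in an infinite cluster with probability $\delta>0$, and put $x=c\delta$. The union of the infinite clusters is flip-invariant, and no outside vertex has exactly one neighbor in it.

Approximate its indicator by functions of finite balls and apply them to the finite graph, letting the error tend to zero slowly. By local convergence, w.h.p. there is a set $Z_n$ with these properties:

- (a) it has $(\delta/2+o(1))n$ nodes in each community;
- (b) only $o(n)$ outside nodes have exactly one neighbor in it;
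- (c) it has $o(n)$ clusters;
- (d) if $\lambda=0$, it spans $o(n)$ edges.

For a fixed set satisfying (a), each outside node independently has exactly one neighbor in it with probability $xe^{-x}+o(1)$. We show that the expected number of sets satisfying (a)–(d) tends to zero.

**Case $x\le1$.** By (c), adding common neighbors produces $U\supset Z_n$ with $u=|U|\le2|Z_n|$, such that $U$ has a spanning forest with $j=o(n)$ components. By Cayley's formula, the expected number of triples $(Z_n,U,\text{forest})$ with given $u$ and $j$ is at most
$$\binom nu2^u\binom uju^{u-j}(2c/n)^{u-j}\le(4ec)^ue^{o(n)}.$$
Property (b) for the nodes outside $U$ involves different edges. It has probability at most $\exp\{-(1-2\delta)xe^{-x}n+o(n)\}$. The total exponent is at most
$$\delta n\big[2\ln(4ec)-(c-2)/e\big]+o(n),$$
and the bracket is negative for $c\ge50$.

**Case $x>1$.** By Lemma 6, $\lambda=0$ and $w:=ce^{-x}/x\ge1$. There are at most $\exp\{\delta n\ln(e/\delta)+o(n)\}$ sets satisfying (a). Properties (b) and (d) are independent, and (d) has probability at most $\exp\{-\delta xn/2+o(n)\}$. The total exponent is at most $\delta n\Lambda+o(n)$, where
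$$\Lambda=\ln\frac e\delta-(1-\delta)ce^{-x}-\frac x2=1+\frac x2+xe^{-x}+\ln w-xw .$$
If $x\ge5/2$, then $\ln w-xw\le-x$, so $\Lambda\le1-x/2+xe^{-x}<0$. If $1<x<5/2$, then $xw\ge50e^{-5/2}>4.1$, so $\Lambda\le2.62+\ln(xw)-xw<0$.

Both cases contradict the existence of $Z_n$. ∎

### A.7 Proof of Theorem 2

By Lemma 1, every atom $\lambda$ of $m$ satisfies $|\lambda|<1/r$. We use a consequence of compactness and the portmanteau theorem:

$(*)$ If measures on $[-1,1]$ converge weakly in probability to a deterministic limit whose atoms are at most $b$, then their largest mass on an interval of length $\eta_n\to0$ is at most $b+o_P(1)$.

**Part 1.** We have $\|f\|^2=\langle f,Y\rangle\le\|f\|\,Q(o\in Z)^{1/2}$. Lemma 6 then gives $m(\{\lambda\})\le b_*\le\max\{1,\ln c\}/c$. Apply (1) and $(*)$.

**Part 2.** We claim that for every atom $\lambda$ of $m$,
$$m_n(\{\lambda\})\to m(\{\lambda\})\text{ in probability, and $\lambda$ has multiplicity $\Omega(n)$ w.h.p.}\tag{10}$$

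For a finite set $S$, let $F_S$ be the projection of $y1_S$ onto the $\lambda$-eigenvectors of $M$ supported in $S$, with weights $d_x+\tau$. Put $\beta(S)=\|F_S\|^2/\|y1_S\|^2$ and $\beta(\emptyset)=0$. Let $S(o)$ be the cluster of $Z$ containing $o$, taken empty if $o\notin Z$.

The restriction of $f$ to a cluster is an eigenvector, since a closed neighborhood meets at most one cluster. Clusters are finite by Lemma 7. Mass transport and the Cauchy–Schwarz inequality on each cluster give
$$\langle f,Y\rangle\le\|f\|\,\big(\mathbb E_Q\beta(S(o))\big)^{1/2}.$$
Hence $\mathbb E_Q\beta(S(o))\ge m(\{\lambda\})$.

Let $Z^R$ consist of the vertices whose conditional probability of lying in $Z$, given their labeled $R$-ball, exceeds $1/2$. By martingale convergence and Lemma 7, the cluster of $o$ in $Z^R$ equals $S(o)$ for all large $R$, almost surely.

Apply this local rule to the finite graph. Let $F$ be the sum of the $F_S$ over its clusters $S$ with $\sum_{x\in S}(d_x+\tau)\le R$. Given $\epsilon>0$, for large $R$ local convergence shows that w.h.p.
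$$MF=\lambda F,\qquad\langle F,y\rangle=\|F\|^2\ge m(\{\lambda\})-\epsilon .$$
Each summand has squared norm $O(1/n)$, so linearly many are nonzero. Together with the upper bound from (1), this proves (10) for $M$.

An eigenvector of $M$ whose entries sum to zero is also an eigenvector of $W$, so the multiplicity for $W$ is linear too. Let $F^+$ and $F^-$ collect the summands of $F$ with positive and negative entry sums. By flip symmetry, $n^{-1}\mathbf 1^\top F^+$ and $-n^{-1}\mathbf 1^\top F^-$ have the same limit. If this limit is positive, rescale $F^+$ by $1+o_P(1)$. If it is zero, these clusters have vanishing density, and we discard them. In both cases we obtain a zero-sum eigenvector within $o_P(1)$ of $F$. This proves (10) for $W$.

Now remove from $m_n$ and $m$ the finitely many points at which $m$ has mass at least $\epsilon$. By (1) and (10), the remaining measures still converge. W.h.p. an admissible $V$ contains none of the removed eigenspaces, since these have linear dimension. By $(*)$, $\sup_V\rho(V)\le d\epsilon+o_P(1)$. Let $\epsilon\to0$. ∎

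### A.8 Proof of Theorem 3

Put $\vartheta=a(\theta)$ and $\|N\|_\square=\max_{p,q\in[-1,1]^n}|p^\top Nq|$. Here $\mathrm E$ denotes averaging over indices drawn independently from $\pi$.

**Step 1: the counts.** Let $K=(\mathbf 1\mathbf 1^\top+\theta yy^\top)/n$. Bernstein's inequality and a union bound over sign vectors, as in [27], give $\|A-cK\|_\square\le Cn\sqrt c$ w.h.p., with $C$ absolute. Hence $\|\pi-\mathbf 1/n\|_1$ and $\|\Pi(W-K)\|_\square$ are $O(c^{-1/2})$. By reversibility,
$$\Pi(W^v-K^v)=\sum_{j<v}(W^\top)^j\,\Pi(W-K)\,K^{v-1-j}.$$
Since $W$ and $K$ are stochastic, this has norm at most $\min\{2,O(vc^{-1/2})\}$. So both $\|\bar N^+-[\pi_i\pi_j(1+\vartheta y_iy_j)]\|_\square$ and $|\mathrm E\,y_i|$ are arbitrarily small for large $c$.

It suffices to prove that $\rho\to1$ along any deterministic sequence of graphs and minimizers for which these two quantities tend to zero. Minimizers exist because the diagonal negative terms are coercive.

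**Step 2: a norm bound.** Let $X_{ij}=\mathbf u_i^\top\mathbf u_j$, with entrywise positive and negative parts $X^\pm$. Setting $\mathbf u_i=0$ cannot lower the loss, and it makes the terms involving $i$ total at most $2(1+k)\pi_i\ln2$. Since $\sigma(-t)\ge\max\{t,0\}$, it follows that $\mathrm E_jX^+_{ij}\le3$ for every $i$.

As kernels on $L^2(\pi)$, therefore, $\|X^+\|\le3$ and $X^-=X^+-X\preceq3I$. The Perron–Frobenius theorem gives $\|X^-\|\le3$. Hence $\|X\|\le6$, $\mathrm E|\mathbf u_i|^2\le6d$ and $\mathrm EX_{ij}^2\le36d$.

**Step 3: convergence of the Gram matrix.** Let $\psi_\pm(t)=(1\pm\vartheta)\sigma(t)+k\sigma(-t)$. Following the expected-graph solution of [3], put
$$X^*=\gamma yy^\top,\qquad\gamma=\ln\frac{k+1+\vartheta}{k+1-\vartheta}.$$
Direct computation gives
$$\psi_+'(\gamma)=\psi_-'(-\gamma)=\kappa:=\frac{k^2-1+\vartheta^2}{2(k+1)}>0.$$

Let $S=\{i:|\mathbf u_i|\le R\}$, so that $\pi(S^c)\le6d/R^2$. On $S\times S$, polynomial approximation writes $\sigma(\pm X_{ij})$, up to a small uniform error, as a bounded sum of bounded product functions. Discard the other, nonnegative terms of the loss and compare with the loss of $X^*$. This gives
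$$\mathrm E\,1_{S\times S}\big[\psi_{y_iy_j}(X_{ij})-\psi_{y_iy_j}(X^*_{ij})\big]\le C/R^2+o(1).$$
The linear part of the left side equals
$$\kappa\big(|\mathrm E\,\mathbf u_i1_S|^2-\gamma(\mathrm E\,y_i1_S)^2\big)\ge-C/R^2-o(1).$$
Let $R\to\infty$. Strict convexity gives $X-X^*\to0$ in $\pi\otimes\pi$-probability, and Step 2 upgrades this to convergence in $L^1$.

**Step 4: correlation.** The vector $F_i=\mathrm E_jX_{ij}y_j$ lies in the span of the coordinates, and $F-\gamma y\to0$ in $L^1(\pi)$. Let $\bar{\mathbf u}=\mathrm E\,\mathbf u_i$. Then $|\bar{\mathbf u}|^2=\mathrm EX_{ij}\to0$, and
$$|F_i|\le2\,\mathrm E_jX^+_{ij}-\mathbf u_i^\top\bar{\mathbf u}\le6+|\mathbf u_i||\bar{\mathbf u}|.$$
The last term tends to zero in $L^2(\pi)$. Hence $F-\gamma y\to0$ in $L^2(\pi)$, and $\rho\to1$. ∎
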